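# Sharp Limits on Robust Bayes–Assisted Conformal Prediction in Location Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayes–assisted scores aim to shorten conformal prediction sets when a prior on the residual location is right, at little cost when it is wrong. We study how far this is possible for i.i.d. residuals with known shape and unknown location, among all sets valid under exchangeability at level $\alpha=k/(n+1)$. Performance is measured by expected width in excess of an oracle that knows the location. We show that, as $\alpha\to0$, the largest relative gain of a perfect prior over the flat prior, across all unimodal shapes, is asymptotic to $\frac1{2\pi}\sqrt{\log(1/\alpha)/n}$. We also show that robustness can cost the entire gain. For Gamma residuals of shape $a\in(2,3)$ and $\alpha=n^{-\nu+o(1)}$ with $\mu=\nu-(a-1)/2>0$, keeping a fraction $1-\tau$ of the gain multiplies the worst–case excess width by at least $n^{\mu(1-\tau^2)-o(1)}$. An explicit shrinkage rule attains this exponent.

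## 1 Introduction

Conformal prediction turns any nonconformity score into a prediction set with finite–sample coverage (Vovk et al., 2005). The score determines the size of the set. Bayes–assisted methods take it from the posterior predictive density of a working model, which minimises the prior–averaged width (Hoff, 2023; Bersson and Hoff, 2024).

A poorly centred prior can make such sets very wide. Ashouritaklimi, Cortinovis and Caron (2026) address this with RoBAS, which pairs a Gaussian model for the residuals with a heavy–tailed prior, or empirical Bayes shrinkage, for their mean. They prove that their scores approach the flat–prior score as the residual mean diverges. In their Gaussian simulations, the scores also keep much of the benefit of a correct prior.

This raises two questions. How much can a prior on the location gain? How much of that gain can a robust method keep? We study both with the true shape of the residual law given to the method, so that no limitation can be blamed on the working likelihood.

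The answers come from skewed residuals, with a short left tail and a long right tail. Moving the left endpoint slightly outwards wastes a little length. Moving it slightly inwards loses coverage, which must be bought back at great length in the right tail. The left endpoint therefore has to act as a confidence bound with a very small error probability, and a prior cannot tighten such a bound cheaply.

Our contributions are as follows:

- For Gamma residuals of shape $a\in(2,3)$ and polynomially small $\alpha$, we find the exact exponent of the trade–off between gain and robustness (Theorem 2). A method whose worst–case excess width is within a constant factor of the flat prior's keeps a vanishing fraction of the gain.
- For exponential residuals, we give a finite–sample lower bound that holds for every $n$ and every $\alpha=k/(n+1)\le1/3$ (Proposition 3).
- We determine, with its constant, the largest relative gain over all unimodal laws as $\alpha\to0$ (Theorem 4). No smoothness is assumed.

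## 2 Background

### 2.1 Valid Prediction Sets

Let $R_1,\dots,R_n$ be the calibration residuals of a fixed predictor, and let $R_{n+1}$ be the test residual. Throughout,
$$N=n+1,\qquad \alpha=k/N\quad\text{for an integer }1\le k\le N/3,\qquad M=N-k.$$
A possibly randomised set $\mathcal C=\mathcal C(R_{1:n})\subseteq\mathbb R$ is *valid* if $\mathbb P(R_N\in\mathcal C)\ge1-\alpha$ for every exchangeable law. Its width $|\mathcal C|$ is its Lebesgue measure.

A *conformal rule* takes an augmented sample $x=(R_{1:n},y)$, treats its entries symmetrically, and rejects $k$ of them. Ties are broken at random. The candidates $y$ that are not rejected form a valid set.

### 2.2 Bayes–Assisted Scores in Location Models

We evaluate width when $R_i=\theta+X_i$, where the $X_i$ are i.i.d. with known density $f$. The prior belief is that $\theta=0$, so that the predictor needs no location correction. Put
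$$g_i(x)=\prod_{j\ne i}f(x_j).$$
The Bayes–assisted rule for a prior $\pi$ rejects the $k$ points with the largest leave–one–out marginal likelihoods $\int g_i(x-\theta)\,\pi(d\theta)$ (Ashouritaklimi et al., 2026). A point mass at the true $\theta$ gives the *oracle*, whose expected width we denote by $W(f)$ and assume finite. Lebesgue measure gives the *flat–prior* set $\mathcal C_{\rm flat}$. For Gaussian $f$ and $\theta=0$, these are the Distance–To–Origin and Distance–To–Average sets.

Define the *excess width*
$$\mathcal E(\mathcal C,\theta)=\mathbb E_\theta|\mathcal C|-W(f).$$
The following facts are classical in substance (Hoff, 2023; Kiefer, 1957).

**Proposition 1 (Benchmarks).** *The excess width of $\mathcal C_{\rm flat}$ does not depend on $\theta$; call it $V(f)$. Every valid $\mathcal C$ satisfies $\mathcal E(\mathcal C,\theta)\ge0$ for all $\theta$, and $\sup_\theta\mathcal E(\mathcal C,\theta)\ge V(f)$.*

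Thus $V(f)$ is both the minimax excess width and the most that any prior can gain over the flat prior. A set with $\mathcal E(\mathcal C,0)\le\tau V(f)$ keeps at least a fraction $1-\tau$ of this gain.

## 3 Limits of Robust Bayes Assistance

We first determine the trade–off for a fixed skewed law (§3.1) and describe a rule that attains it (§3.2). We then give a finite–sample bound (§3.3) and find the largest possible gain (§3.4). Proofs are in Appendix A.

### 3.1 The Trade–Off for Gamma Residuals

**Theorem 2 (Exact Trade–Off Exponent).** *Fix $a\in(2,3)$ and $\nu\in(\frac{a-1}2,1]$, and let $f(x)=x^{a-1}e^{-x}/\Gamma(a)$ on $(0,\infty)$. Let $n\to\infty$ with $\alpha=n^{-\nu+o(1)}$, and put*
$$\mu=\nu-\frac{a-1}2,\qquad d_n=\sqrt{\frac{2\mu(a-2)\log n}{n}}.$$

1. *$V(f)=(1+o(1))\,d_n$.*
2. *Fix $\tau\in[0,1)$. If $\mathcal C$ is valid and $\mathcal E(\mathcal C,0)\le(\tau+o(1))V(f)$, then*
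$$\sup_{|\theta|\le d_n}\mathcal E(\mathcal C,\theta)\ge n^{\mu(1-\tau^2)-o(1)}\,V(f).$$
3. *Fix $\tau\in(0,1)$ and $\varepsilon>0$. For all large $n$ there is a valid interval with*
$$\mathcal E(\mathcal C,0)\le\tau V(f),\qquad \sup_{\theta\in\mathbb R}\mathcal E(\mathcal C,\theta)\le n^{\mu(1-\tau^2)+\varepsilon}\,V(f).$$

In particular, $\sup_\theta\mathcal E(\mathcal C,\theta)\le n^{o(1)}V(f)$ forces $\mathcal E(\mathcal C,0)\ge(1-o(1))V(f)$. Such a method keeps a vanishing fraction of the gain even when its prior centre is exactly right. For example, take $\chi^2_5$ residuals and $\alpha=1/(n+1)$. Keeping half of the gain then costs a factor $n^{3/16+o(1)}$.

The loss occurs at shifts of order $\sqrt{\log n/n}$. Reverting to the flat–prior score as $|\theta|\to\infty$ does not prevent it.

### 3.2 A Shrinkage Rule Attaining the Exponent

Sort the augmented sample as $x_{(1)}\le\dots\le x_{(N)}$. Let $B=B(x)$ be a symmetric estimate of the left edge of the support, and put $\varsigma=1/(\sqrt n\log n)$. The rule always rejects the $k-1$ largest points. It also rejects
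$$x_{(1)}\ \text{ if }\ x_{(1)}<B-\varsigma\,(x_{(M+1)}-x_{(2)}),\qquad\text{and }x_{(M+1)}\text{ otherwise}.\tag{1}$$

Let $\hat\theta$ solve $\sum_{i\le N}\psi(x_i-\hat\theta)=0$, where $\psi$ is a bounded increasing approximation to $-f'/f$. With $h_n=n^{-1/2}(\log n)^{1/4}$ and $\tau'$ slightly below $\tau$, take
$$B=\begin{cases}-\tau'd_n,&|\hat\theta|\le h_n,\\ \hat\theta-2d_n,&|\hat\theta|>h_n.\end{cases}\tag{2}$$
The interval in Theorem 2(3) is the convex hull of the resulting set. Like RoBAS, the rule uses the prior centre when the data agree with it and discards it otherwise.

### 3.3 A Finite–Sample Bound

The obstruction does not require $\alpha$ to shrink with $n$.

**Proposition 3 (Exponential Residuals).** *Let $f(x)=e^{-x}$ on $(0,\infty)$. Then $W(f)=\sum_{j=k}^n1/j$ and $V(f)=W(f)/(n-1)$. Every valid $\mathcal C$ with $\mathcal E(\mathcal C,0)\le z/n$ satisfies*
$$\sup_\theta\mathcal E(\mathcal C,\theta)\ge\frac{n-k}{k}\cdot\frac{e^{-z}}{2n(z+2)}.$$
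*Consequently, for $\tau\in[0,1]$, the bound $\mathcal E(\mathcal C,0)\le\tau V(f)$ implies*
$$\sup_\theta\mathcal E(\mathcal C,\theta)\ge \frac{c\,\alpha^{-(1-\tau)}}{\log^2(1/\alpha)}\,V(f),$$
*where $c>0$ is absolute.*

### 3.4 The Largest Possible Gain

A density is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to its right. It may have jumps, an unbounded peak or heavy tails.

**Theorem 4 (Sharp Bound on the Gain).** *Along any sequence $(n,k)$ with $\alpha\to0$,*
$$\sup_{f\ \mathrm{unimodal},\ W(f)<\infty}\frac{V(f)}{W(f)}=\frac{1+o(1)}{2\pi}\sqrt{\frac{\log(1/\alpha)}{n}}.$$
*There are unimodal densities $f_{n,k}$ that attain this asymptotically and have the following property. For fixed $\tau\in[0,1)$, every valid $\mathcal C$ with $\mathcal E(\mathcal C,0)\le\tau V(f_{n,k})$ satisfies*
$$\sup_\theta\mathcal E(\mathcal C,\theta)\ge\alpha^{-(1-\tau^2)/2+o(1)}\,V(f_{n,k}).$$

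Since the sequence is arbitrary, the first formula holds to any prescribed relative accuracy for all sufficiently small $\alpha$, uniformly in $n$.

For comparison, Gaussian residuals with $k=1$ have $V/W\le2/(n-1)$ (Appendix A.4). A correct prior can therefore be worth far more than the Gaussian model suggests. On the extremal densities $f_{n,k}$, however, no fixed fraction of that value can be kept at a constant–factor cost.

## 4 Related Work

**Bayes–assisted prediction.** Hoff (2023) identifies the optimal set for a given prior. Cortinovis and Caron (2024) prove reversion under prior–data conflict for confidence regions, and Ashouritaklimi et al. (2026) prove it for conformal scores. Shen, Pan and Xia (2026) combine reversion with strict finite–sample gains over Distance–To–Average, for symmetric unimodal errors and a sufficiently accurate prior centre. Our results instead constrain all valid sets, at the prior centre and at nearby shifts simultaneously.

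**Width of conformal sets.** Dhillon et al. (2024) compute the expected size of split conformal sets. Le Bars and Humbert (2025) bound excess volume over a population oracle. Wang (2026) studies first–order length under different tail allocations as $\alpha\to0$. Our oracle is itself conformal, so the comparison isolates the cost of the unknown location.

**Doing well at a point.** For estimation, this trade–off goes back to Hodges and Lehmann (1952) and Bickel (1983). Pratt (1961) and Low (1997) study related questions for confidence intervals. Our change of measure follows the pattern of Bahadur (1960) and Brown and Low (1996). The squared–sine density and tangent score behind the constant in Theorem 4 come from the theory of minimum Fisher information (Huber, 1964, 1974). The Beta law for coverage is due to Wilks (1941).

## 5 Discussion

The combination of gain and robustness that RoBAS displays in Gaussian simulations does not extend to all residual laws. In the setting of Theorem 2, no prior, likelihood or score keeps a fixed fraction of the gain at a constant–factor cost.

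Our statements concern excess width, which is a small part of total width. The lower bounds use skewed laws and validity under exchangeability. We make no claim about methods that are valid only for i.i.d. data. The upper bounds use the known shape $f$. We prove that the trade–off exponent is attained only for the Gamma laws of Theorem 2.

## Appendix A: Proofs

Write $X_{(1)}\le\dots\le X_{(n)}$ for the ordered calibration errors and $\bar F$ for their survival function. Then $U=\bar F(X_{(M)})$ is $\mathrm{Beta}(k,M)$, with mean $\alpha$. Let $\Sigma_M(v)$ be the sum of the $M$ smallest entries of $v$. The positive constants $c,C$ may change between occurrences.

### A.1 Auxiliary Results

**Proof of Proposition 1.** For $x\in\mathbb R^N$, let $A_i(x)$ be the probability that $x_i\in\mathcal C$ when the other entries, in random order, are the calibration data. Validity under a random permutation of $x$ gives $\sum_iA_i(x)\ge M$. By Tonelli's theorem,
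$$\mathbb E_\theta|\mathcal C|=\frac1N\int\sum_iA_i(x)\,g_i(x-\theta)\,dx.\tag{3}$$
The integrand is at least $\Sigma_M(g(x-\theta))$, with equality for the oracle. Hence $\mathcal E\ge0$.

Write $x=u+t\mathbf 1$ with $u_N=0$, and put $m_i^b(u)=\int_{-b}^bg_i(u+v\mathbf 1)\,dv$. The flat–prior rule is translation invariant, so its expected width is $N^{-1}\int\Sigma_M(m^\infty(u))\,du$ for every $\theta$.

For any valid set, average (3) over $\theta\in[-\Theta,\Theta]$ and keep only $|t|\le\Theta-b$. This gives
$$\sup_\theta\mathbb E_\theta|\mathcal C|\ge\Big(1-\frac b\Theta\Big)\frac1N\int\Sigma_M(m^b(u))\,du.$$
Let $\Theta\to\infty$ and then $b\to\infty$, using monotone convergence. ∎

**Lemma 5 (Two Sources of Excess Width).** *Let $\Lambda$ be the $k$th smallest of $f(R_i-\theta)$, $i\le n$. Every valid set satisfies*
$$\mathcal E(\mathcal C,\theta)\ge\mathbb E_\theta\big|\mathcal C\cap\{y:f(y-\theta)=0\}\big|+\mathbb E_\theta\int_{y\notin\mathcal C}\Big(\frac{f(y-\theta)}\Lambda-1\Big)_+dy.$$

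*Proof.* By translation, take $\theta=0$. Put $w_i=1/f(X_i)$ for $i\le N$. We have $\Sigma_M(g(x))=0$ whenever some $f(x_i)=0$, so (3) gives
$$\mathcal E(\mathcal C,0)=\mathbb E|\mathcal C\cap\{f=0\}|+\frac1N\mathbb E\Big[\sum_iA_iw_i-\Sigma_M(w)\Big].\tag{4}$$
Let $w^*$ be the $k$th largest $w_i$. Then $\Sigma_M(w)=Mw^*-\sum_i(w^*-w_i)_+$. Since $\sum_i A_i\ge M$, the bracket is at least $\sum_i(1-A_i)(w^*-w_i)_+$.

The $i$th term is unchanged if $w^*$ is replaced by the $k$th largest of the other $n$ values. Now use exchangeability and integrate over $X_N$. ∎

**Lemma 6 (Trade–Off at an Edge).** *Consider a sequence of problems in which $f$ is positive on $(0,\infty)$ and zero on $(-\infty,0)$, together with numbers $d>0$ and $K\to\infty$. Let $\Lambda_t$ be the $k$th smallest of $f(X_i+td)$, $i\le n$. Suppose that, for all fixed $0<t'<t<1$,*
$$\text{(a)}\ \ \sum_{i\le n}\log\frac{f(X_i)}{f(X_i+td)}\le t^2K+o_P(K),\qquad\text{(b)}\ \ \log\frac{\inf_{[t'd,td]}f}{\Lambda_t}\ge K-o_P(K).$$
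*If $\mathcal C$ is valid and $\mathcal E(\mathcal C,0)\le(\tau+o(1))d$ for a fixed $\tau\in[0,1)$, then*
$$\sup_{|\theta|\le d}\mathcal E(\mathcal C,\theta)\ge d\,e^{(1-\tau^2-o(1))K}.$$
*Moreover, $V(f)\ge(1-o(1))d$.*

*Proof.* Fix $\varepsilon>0$ with $t=\tau+3\varepsilon<1$. Put $t'=\varepsilon$ and $G=(-(\tau+2\varepsilon)d,0)$. Lemma 5 gives $\mathbb E_0|\mathcal C\cap G|\le(\tau+o(1))d$. By Markov's inequality,
$$\mathbb P_0(|G\setminus\mathcal C|\ge\varepsilon d)\ge\frac{\varepsilon}{\tau+\varepsilon}-o(1).$$

Evaluate the left sides of (a) and (b) at the observed residuals. Let $\Omega$ be the event that $|G\setminus\mathcal C|\ge\varepsilon d$, that the first is at most $(t^2+\varepsilon)K$, and that the second is at least $(1-\varepsilon)K$. Eventually $\mathbb P_0(\Omega)\ge c>0$, and hence
$$\mathbb P_{-td}(\Omega)\ge ce^{-(t^2+\varepsilon)K}.$$
Since $G+td=(t'd,td)$, the second term of Lemma 5 gives
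$$\mathcal E(\mathcal C,-td)\ge ce^{-(t^2+\varepsilon)K}\,\varepsilon d\,\big(e^{(1-\varepsilon)K}-1\big).$$
As $\varepsilon$ is arbitrary, the first claim follows.

Suppose $V(f)\le\tau d$ along a subsequence, with $\tau<1$. The first claim, applied to $\mathcal C_{\rm flat}$, then contradicts the constancy of its excess width. ∎

**Lemma 7 (Location Estimates).** *Let $\psi$ be strictly increasing and $C^2$, with $\psi,\psi',\psi''$ bounded. Suppose $\mathbb E\psi(X)=0$ and $\mathbb E[2\psi'(X)-\psi(X)^2]>J>0$. There is $u_0>0$, depending only on these bounds and the margin over $J$, such that*
$$\mathbb Ee^{\pm v\psi(X\mp u)}-1\le-\tfrac12Jv\min(u,u_0)\qquad\text{for }0\le v\le\min(u,u_0).\tag{5}$$
*The variable $\xi=\sup\{|u|:|\sum_{i\le n-1}\psi(X_i-u)|\le2\|\psi\|_\infty\}$ satisfies*
$$\mathbb P(\xi\ge u)\le C\exp\{-NJ\min(u,u_0)^2/2\}.\tag{6}$$
*Suppose also that $\psi(-C_0)\le-c_0<0<c_0\le\psi(C_0)$. For large $N$, the event $\xi\ge u>C_0$ forces at least $c_0N/(4\|\psi\|_\infty)$ of the $|X_i|$ to exceed $u-C_0$.*

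*Proof.* For $v\le u\le1$, Taylor's theorem shows that the left side of (5) is
$$-vu\,\mathbb E\psi'+\tfrac12v^2\,\mathbb E\psi^2+O(vu^2)\le-\tfrac12vu\,\mathbb E[2\psi'-\psi^2]+O(vu^2).$$
This proves (5) for $u\le u_0$, and monotonicity of $\psi$ extends it to larger $u$.

If $\xi\ge u$, then $\sum_i\psi(X_i-u)\ge-2\|\psi\|_\infty$ or $\sum_i\psi(X_i+u)\le2\|\psi\|_\infty$. Chernoff's bound with $v=\min(u,u_0)$ gives (6).

In the first of these sums, each $X_i\le u-C_0$ contributes at most $-c_0$, and every other point contributes at most $\|\psi\|_\infty$. This and its mirror image give the last claim. ∎

Note that $\xi$ bounds $|\hat\theta-\theta|$ whatever the remaining two points of the augmented sample are.

For unimodal $f$, choose nested intervals $I_s$ of length $s\ge0$ that contain a mode and interpolate between the level sets of $f$. Then $f\ge\lambda(s)$ inside $I_s$ and $f\le\lambda(s)$ outside it, almost everywhere, where $\lambda$ is the nonincreasing rearrangement of $f$. The mass outside $I_s$ is $p(s)=\int_s^\infty\lambda$.

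Let $\beta$ be the $\mathrm{Beta}(k,M)$ density, and put $H(p)=\int_p^1\beta$. The oracle at $\theta=0$ may be taken to be $I_T$, where $T$ is the least $s$ for which $I_s$ contains $M$ calibration points. Hence
$$W(f)=\mathbb ET=\int_0^\infty\{1-H(p(s))\}\,ds.\tag{7}$$

A *pair rule* rejects exactly one point from each pair $(x_{(j)},x_{(j+M)})$, $j=1,\dots,k$. It *errs* on a pair if it rejects the point of strictly higher density.

**Lemma 8 (Excess Width of a Pair Rule).** *For unimodal $f$, every pair rule satisfies*
$$\mathcal E(\mathcal C,0)=\iint_{l<r}|f(l)-f(r)|\,\beta(p_{lr})\,q(l,r)\,dl\,dr.\tag{8}$$
*Here $p_{lr}$ is the mass outside $[l,r]$. The factor $q(l,r)$ is the probability of erring on the pair $(l,r)$, given that exactly $k-1$ of the other $n-1$ points, drawn i.i.d. from $f$, lie outside $[l,r]$.*

*Proof.* By unimodality, the $M$ points of highest density can be chosen consecutive. The oracle is therefore a pair rule that never errs.

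In (3), an error on $(l,r)$ adds $|f(l)-f(r)|$ times the joint density of the other points. Two points form a pair exactly when $k-1$ others lie outside them. There are $Nn$ ways to label the two points, and
$$n\binom{n-1}{k-1}p^{k-1}(1-p)^{n-k}=\beta(p).\qquad∎$$

### A.2 Proofs of Sections 3.1 and 3.2

The Gamma law has Fisher information $\mathcal I=1/(a-2)$ for location. Its hazard rate increases to $1$, so $f\le\bar F$.

**Lower bounds.** We apply Lemma 6 with $d=d_n$ and $K=\mu\log n=n\mathcal Id_n^2/2$. For $u>0$,
$$\log\frac{f(X)}{f(X+u)}=u-(a-1)\log(1+u/X).$$
We have $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, and
$$\mathbb EX^{-1}=\frac1{a-1},\qquad\mathbb EX^{-2}=\frac1{(a-1)(a-2)}.$$
The log–ratio therefore has mean at most $\mathcal Iu^2/2$ and variance $O(u^2)$. Chebyshev's inequality gives (a).

For (b), we have $\Lambda_t\le U=O_P(\alpha)$ and $\inf_{[t'd,td]}f\ge cd_n^{a-1}$. Lemma 6 now gives $V(f)\ge(1-o(1))d_n$. It also gives part 2 once part 1 is proved.

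**The oracle width.** The oracle interval $[l,r]$ has $r\ge X_{(M)}$ and $l\le a-1$. Thus $cl^{a-1}\le f(l)=f(r)\le U$. By Jensen's inequality,
$$W(f)\ge\mathbb EX_{(M)}-C\alpha^{1/(a-1)}=\mathbb EX_{(M)}-o(n^{-1/2}).\tag{9}$$

**The width of rule (1).** Integration by parts gives
$$\mathbb E[2\psi'-\psi^2]=\mathcal I-\mathbb E(\psi+f'/f)^2.$$
The function $-f'/f$ is increasing and square integrable under $f$. Truncate it, smooth it, add a small multiple of $\tanh$ and centre it. This produces a $\psi$ satisfying Lemma 7 for any prescribed $J<\mathcal I$. By (6) and the bound $\xi\le C_0+\max_iX_i$, every fixed $L^m$ norm of $\xi$ is $O(n^{-1/2})$.

Let $B_-$ and $B_+$ be the infimum and supremum of $B-\theta$ over candidates, and measure candidates relative to $\theta$. Rule (1) has two consequences:

- A candidate $y<X_{(1)}$ is accepted only if $y\ge B_--\varsigma X_{(M)}$.
- A candidate $y>X_{(M)}$ is accepted only if $y\le X_{(M+1)}$ and $X_{(1)}<B_+-\varsigma(y-X_{(2)})$. Here $X_{(n+1)}=\infty$.

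The convex hull of the set therefore has width at most
$$(1+\varsigma)X_{(M)}+(-B_-)_++Q,\qquad Q=\mathbf 1\{X_{(1)}<B_+\}\min\{X_{(M+1)}-X_{(M)},\,B_+/\varsigma\}.$$
Since $\mathbb EX_{(M)}=O(\log n)$, (9) yields
$$\mathcal E(\mathcal C,\theta)\le\mathbb E(-B_-)_++\mathbb EQ+O(n^{-1/2}).\tag{10}$$

Suppose that, for some $b\ge0$, the rule always satisfies $B-\theta\le(|\hat\theta-\theta|-b)_+$. Let $\Delta$ be the gap between the $k$th and $(k-1)$th largest of $X_1,\dots,X_{n-1}$, with $\Delta=\infty$ if $k=1$. Sum over the index of the smallest calibration point, and use independence and $\mathbb P(X<x)\le x^a$. This gives
$$\mathbb EQ\le n\,\mathbb E\big[\xi^a\min(\Delta,\xi/\varsigma)\,\mathbf 1\{\xi>b\}\big].$$

For $k\ge2$, every fixed $L^m$ norm of $\Delta$ is $O(1/k)$. Indeed, condition on the $k$th largest point. If it is at least $1$, then $\Delta$ is a minimum of $k-1$ independent variables whose hazard rates are bounded below. It is smaller than $1$ with probability at most $e^{-cn}$, and then $\Delta\le\max_iX_i$.

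For $k=1$, the norms of $\xi/\varsigma$ are $O(\log n)$. In both cases, Hölder's inequality gives, for any fixed $\eta\in(0,1)$,
$$\mathbb EQ\le n^{1-a/2+o(1)}\,k^{-1}\,\mathbb P(\xi>b)^{1-\eta}.$$
When $b=(t+o(1))d_n$, (6) turns this into
$$\mathbb EQ\le n^{-1/2+\mu(1-\rho t^2)+o(1)},\qquad\rho=(1-\eta)J/\mathcal I.\tag{11}$$
The constant $\rho<1$ can be chosen arbitrarily close to $1$.

**Part 1.** Take $B=\hat\theta-td_n$ with a fixed $t>1$, and choose $\rho>t^{-2}$. Then $(-B_-)_+\le td_n+\xi$, and (10)–(11) give $\sup_\theta\mathcal E\le(t+o(1))d_n$. By Proposition 1, $V(f)$ obeys the same bound. Letting $t\downarrow1$ proves part 1, and hence part 2.

**Part 3.** Use (2) with $0<\tau'<\tau$ and $\rho>1/4$.

At $\theta=0$, the first branch has $B<0$, so (11) applies with $t=2$. Also
$$(-B_-)_+\le\tau'd_n+(\xi+2d_n)\mathbf 1\{\xi>h_n\},$$
which has expectation $(\tau'+o(1))d_n$. Hence $\mathcal E(\mathcal C,0)\le\tau V(f)$ for large $n$.

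For arbitrary $\theta$, we have $(-B_-)_+\le\xi+2d_n$ for large $n$, and (11) applies with $b=\tau'd_n-h_n$. Thus
$$\sup_\theta\mathcal E(\mathcal C,\theta)\le O(d_n)+n^{-1/2+\mu(1-\rho\tau'^2)+o(1)}.$$
Choose $\tau'$ close to $\tau$ and $\rho$ close to $1$. ∎

### A.3 Proofs of Section 3.3

**The benchmarks.** The oracle is $[0,X_{(M)}]$, so $W(f)=\sum_{j=k}^n1/j$.

The flat–prior marginal likelihood without $x_i$ is proportional to $\exp(x_i+n\min_{j\ne i}x_j)$. The flat–prior rule therefore rejects the $k-1$ largest points. It also rejects $x_{(1)}$ if
$$(n-1)(x_{(2)}-x_{(1)})>x_{(M+1)}-x_{(2)},$$
and $x_{(M+1)}$ otherwise.

Put $G=(X_{(M)}-X_{(1)})/(n-1)$. It is independent of $X_{(1)}$, which is exponential with rate $n$. For $g>0$, the candidate $X_{(1)}-g$ is rejected exactly when $g>G$. By (4),
$$V(f)=\mathbb E(G-X_{(1)})_++\mathbb E\int_G^\infty\big(e^{(n-1)G+g}-1\big)e^{-ng}\,dg.$$
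Given $G$, the two terms are $G-(1-e^{-nG})/n$ and $1/(n-1)-e^{-nG}/n$. Hence
$$V(f)=\mathbb EG+\frac1{n(n-1)}=\frac{W(f)}{n-1}.$$

**The lower bound.** Put $x=(z+2)/n$ and $Y=|(-x,0)\setminus\mathcal C|\le x$. Lemma 5 at $\theta=0$ gives $\mathbb E_0Y\ge2/n$.

On samples with all residuals positive, $\mathbb P_{-x}=e^{-nx}\mathbb P_0$. Lemma 5 at $\theta=-x$ and the Cauchy–Schwarz inequality give
$$\mathcal E(\mathcal C,-x)\ge e^{-nx}\,\mathbb E_0\Big[Y\frac{1-U}U\Big]\ge e^{-nx}\frac{(\mathbb E_0Y)^2}{x\,\mathbb E[U/(1-U)]}.$$
Now $\mathbb E[U/(1-U)]=k/(n-k)$ and $4e^{-2}>1/2$, which proves the first bound.

The second follows on taking $z=\tau nV(f)$. Here we use $\log(1/\alpha)\le W(f)\le1+\log(1/\alpha)$, together with $nV(f)\le W(f)+2$ and $(n-k)/k\ge1/(3\alpha)$. ∎

### A.4 Proofs of Section 3.4

Throughout, $L=\log(1/\alpha)\to\infty$, and $L\le\log N$.

#### The extremal densities

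Put
$$x_0=N^{-1/4},\qquad b=Lk^{1/4}N^{-1/2},\qquad x_1=2-b,\qquad m=\frac{k+L\sqrt k}N.$$
Then $b=o(x_0)$ and $m\to0$. Let $f$ vanish below $x_0$, and set
$$f(x)=c_N\sin^2(\pi x/2)\ \text{ on }[x_0,x_1],\qquad f(x)=f(x_1)e^{-(x-x_1)/\ell}\ \text{ for }x>x_1.$$
Choose $c_N$ and $\ell$ so that the two pieces have masses $1-m$ and $m$. The density is unimodal, with
$$c_N\to1,\qquad f(x_1)\asymp b^2,\qquad \ell\asymp(\sqrt k+L)/L^2.$$

*The oracle width.* The variable $-\log U$ is a sum of independent exponentials with rates $k,\dots,n$. Its mean is at most $L+1/k$ and its variance at most $2/k$. Hence $\mathbb E\log_+(\alpha/U)\le3/\sqrt k$.

Compare the oracle with the rule that accepts the $M$ leftmost points of the support. This gives
$$W(f)\le\mathbb EX_{(M)}\le2+\ell\,\mathbb E\log_+(m/U)\le2+\ell\Big\{\log\Big(1+\frac L{\sqrt k}\Big)+\frac3{\sqrt k}\Big\}=2+o(1).$$

*The conditions of Lemma 6.* We apply the lemma after translating by $x_0$, with $d=\pi^{-1}\sqrt{L/n}$ and $K=L/2$.

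On the support, $\log f$ has Lipschitz constant $O(1/b+1/\ell)=o(1/d)$. Hence $Z=f(X+td)/f(X)-1$ tends to zero uniformly. Its first two moments satisfy
$$-\mathbb EZ=\int_{x_0}^{x_0+td}f=O(N^{-1/2}d)=o(d^2),$$
$$\mathbb EZ^2=(4+o(1))\int_{x_0}^\infty\big(\sqrt{f(x+td)}-\sqrt{f(x)}\big)^2dx\le(1+o(1))\,t^2d^2\int_{x_0}^\infty\frac{f'^2}f.$$
The last integral is $\pi^2+o(1)$, because the tail contributes $m/\ell^2=O(L^4/N)$. The sum in (a) therefore has mean at most $(t^2+o(1))K$ and variance $O(K)$. This proves (a).

By Chebyshev's inequality, at least $k$ calibration points exceed $x_1$ with probability tending to one. On that event $\Lambda_t\le f(x_1)$, and the ratio in (b) is at least $cN^{-1/2}/b^2=c\alpha^{-1/2}/L^2$. This proves (b).

Thus $V(f)/W(f)\ge(1-o(1))d/2$, which is the lower bound in Theorem 4. The upper bound below gives $V(f)\sim d$. Lemma 6 then gives the stated trade–off.

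#### The upper bound

Fix $J<\pi^2$ and $\varepsilon\in(0,1/2)$. Constants and $o(1)$ terms may depend on these, but not on $f$. By Proposition 1, it suffices to bound the excess width of one translation–invariant pair rule.

**Step 1: normalisation.** Choose $\omega<\pi/2$ with $4\omega^2>J$. Extend $\psi_0(x)=2\omega\tan(\omega x)$ from $[-1,1]$ to an odd, bounded, strictly increasing $C^2$ function with bounded first and second derivatives. On $[-1,1]$ it satisfies $2\psi_0'-\psi_0^2=4\omega^2$.

For a small fixed $\eta>0$, translate and rescale $f$ so that $I_2=[-1,1]$ has mass $1-\eta$. This leaves $V/W$ unchanged. If $\eta$ is small enough, $\psi=\psi_0-\mathbb E\psi_0(X)$ satisfies Lemma 7 uniformly in $f$, with $C_0=2$ and $c_0$ independent of $\eta$. Since $H(\eta)\le e^{-cN}$, (7) gives $W(f)\ge2-o(1)$.

**Step 2: the rule.** Put
$$d_0=\sqrt{\frac{(1+2\varepsilon)L}{NJ}},\qquad\kappa=d_0/2,\qquad D=N^{-1/2}.$$
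For a pair $(l,r)$ of length $s$, let $d=\kappa s$. The padded interval $P_s=I_{s-2d}+[-d,d]$ also has length $s$, so $[l,r]=P_s+u$ for a unique $u$. Define
$$\chi(x)=e^{-(x-r)/D}\mathbf 1\{x>r\}-e^{-(l-x)/D}\mathbf 1\{x<l\}.$$
Let $\gamma=1/(1+N\lambda(s)D)$ if $k>\alpha^{-\varepsilon}$ and $s\le\log N$, and let $\gamma=0$ otherwise. Summing over the other $n-1$ points, put
$$S=\sum_i\{d_0\psi(x_i-u)+\gamma\chi(x_i)\}.$$
Reject $r$ if $S<0$, and reject $l$ otherwise. The first term of $S$ locates the bulk of the sample. The second detects a cluster of points just outside the pair. The rule is translation invariant, so we take $\theta=0$.

Define $u_s\in[-d,d]$ by $I_s=P_s+u_s$, and write $p=p_{lr}$. For $u>u_s$, we have $\partial p/\partial u=f(l)-f(r)\ge0$ almost everywhere, and an error requires $S\ge0$. The mirror statements hold for $u<u_s$. On each side of $u_s$, we may therefore write (8) as an integral of $\beta(p)\,q\,|dp|\,ds$.

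**Step 3: the main term.** For $|u|\le d$, nesting gives
$$I_{s-d-|u|}\subseteq P_s+u.\tag{12}$$
Bound $q$ by $1$ on the two ranges $u_s<u\le\varepsilon d$ and $-\varepsilon d\le u<u_s$. By (12), each contributes at most
$$H(p(s))-H(p(s-(1+\varepsilon)d)).$$

If both ranges are nonempty, then $I_{s-2\varepsilon d}\subseteq I_s\subseteq P_s+[-\varepsilon d,\varepsilon d]$. Comparing lengths, $I_{s-2\varepsilon d}$ lies in one of $P_s\pm\varepsilon d$. One of the two contributions is then at most $H(p(s))-H(p(s-2\varepsilon d))$.

For $0<t<1$, (7) gives
$$\int_0^\infty\{H(p(s))-H(p((1-t)s))\}\,ds=\frac t{1-t}W(f).$$
The two ranges thus contribute in total at most
$$(1+3\varepsilon+o(1))\,\kappa W(f).\tag{13}$$
It remains to show that the range $u>\max(u_s,\varepsilon d)$ contributes $o(\kappa W(f))$. Its mirror image is treated identically.

**Step 4: very short and very long pairs.** Pairs with $s<2$ contribute at most $2H(\eta)\le2e^{-cN}$.

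For $s>\log N$ we have $\gamma=0$, so an error implies $\xi\ge\varepsilon\kappa s$. Hence $\beta(p)q\le n\,\mathbb P(\xi\ge\varepsilon\kappa s)$. Since $\int|f(l)-f(r)|\,du\le2$, these pairs contribute at most
$$\frac{2n}{\varepsilon\kappa}\int_{\varepsilon\kappa\log N}^\infty\mathbb P(\xi\ge x)\,dx.$$
By (6), the part with $x\le4$ is smaller than any power of $1/N$.

For $x>4$, the event $\xi\ge x$ forces at least $2j$ points to satisfy $|X_i|>x-2$. Here $j=\lfloor c_1N\rfloor$, with $c_1>0$ independent of $\eta$, and $j\ge k$ eventually. Let $Y$ count such points among all $n$ calibration points. As $Y$ is binomial,
$$\mathbb P(Y\ge2j)\le\mathbb P(Y\ge j)^2.$$
One factor is at most $e^{-cN}$, provided $\eta<c_1/2$. The other is at most $\mathbb P(T\ge x-3)$, because $I_T$ meets $[-1,1]$ and omits fewer than $k$ points. Therefore
$$\int_4^\infty\mathbb P(\xi\ge x)\,dx\le e^{-cN}W(f),$$
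which is negligible. From now on, $2\le s\le\log N$.

**Step 5: a conditional Chernoff bound.** We use the standard fact that a log–concave density with mean $0$ and variance $1$ is bounded by $Ce^{-c|x|}$, with absolute constants. It gives
$$\beta(p)\le C\frac N{\sqrt k}\,e^{-c|Np-k|/\sqrt k}.\tag{14}$$
If $\gamma>0$, then $k>\alpha^{-\varepsilon}$, so $k\ge N^{\varepsilon/2}$. Values $p\notin[\alpha/2,2\alpha]$ then contribute less than any power of $1/N$, and we discard them. Thus $N/4\le(k-1)/p\le2N$ whenever $\gamma>0$.

Under the conditioning in Lemma 8, the other points are independent. Of these, $k-1$ are drawn from $f$ restricted to the outside of $[l,r]$, and $M-1$ from $f$ restricted to the inside. Let $t\in(0,1]$ satisfy $td_0\le u$, and put $\phi(x)=td_0\psi(x-u)$. We bound $\log\mathbb Ee^{tS}$ using $\log y\le y-1$ and the decomposition
$$e^{\phi+t\gamma\chi}-1=(e^\phi-1)+e^\phi(e^{t\gamma\chi}-1).$$

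Since $|e^\phi-1|\le Cd_0$, the first term contributes at most
$$N\int(e^\phi-1)f+Cd_0(|Np-k|+1),$$
and (5) bounds the integral.

For the second term, we have $e^\phi\in[1/2,2]$ and
$$\int_r^\infty\chi f\le\lambda(s)D,\qquad\int_{-\infty}^l|\chi|f\ge e^{-(u-u_s)/D}\{p-p(s)\}.$$
The last inequality holds because the segment between the left end of $I_s$ and $l$ has length $u-u_s$ and mass at least $p-p(s)$.

Since $N\gamma\lambda(s)D\le1$ and $q\le\mathbb Ee^{tS}$, we obtain
$$\beta(p)\,q\le\tilde\beta(p)\exp\Big\{-\tfrac12NJtd_0\min(u,u_0)-ct\gamma Ne^{-(u-u_s)/D}\big(p-p(s)\big)\Big\},\tag{15}$$
where $\tilde\beta(p)=C\beta(p)e^{Cd_0|Np-k|}$. As $d_0\sqrt k=O(\sqrt{\alpha L})\to0$, (14) implies
$$\sup\tilde\beta\le CN/\sqrt k,\qquad\int\tilde\beta\le C.$$
Taking $t=1$ in (15) shows that $u>u_0$ contributes at most $Ce^{-c\sqrt N}\log N$. From now on, $u\le u_0$.

**Step 6: the range $\varepsilon d<u\le d$.** Take $t=\varepsilon$. The exponential in (15) is then at most $\alpha^{\varepsilon^2s/4}$. Let $s(p)$ denote the inverse of $p(s)$. By (12),
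$$s(p)\le s\le\frac{s(p)}{1-2\kappa}.$$
Integrating first over $s$ and then against $\tilde\beta$, this range contributes at most
$$C\kappa\sup_{s\ge2}s\,\alpha^{\varepsilon^2s/4}=o(\kappa).$$

**Step 7: the range $u>d$.** Take $t=1$, and split the range into blocks $jd_0<u\le(j+1)d_0$, $j\ge1$. In block $j$, we have $s<2(j+1)$ and $u-u_s\le2u$. By (15), the block contributes at most $\alpha^{(1/2+\varepsilon)j}\,Q_j$, where
$$Q_j=\int_2^{\min(2j+2,\,\log N)}\int_{p(s)}^1\tilde\beta(p)\,e^{-\zeta_j\gamma N(p-p(s))}\,dp\,ds,\qquad\zeta_j=e^{-Cj\sqrt L}.$$
There are three cases.

- If $k\le\alpha^{-\varepsilon}$, then $Q_j\le Cj\le Cj\alpha^{-\varepsilon/2}/\sqrt k$.
- Otherwise, lengths $s$ with $N\lambda(s)D\le1$ have $\gamma\ge1/2$. Using the bound on $\sup\tilde\beta$ and integrating over $p$, they contribute at most $Cj/(\zeta_j\sqrt k)$ to $Q_j$.
- The remaining lengths have $\gamma N\ge1/(2\lambda(s)D)$. Since $\lambda$ is nonincreasing, $p-p(s)\ge\lambda(s)(s-s(p))$. Integrating first over $s>s(p)$, they contribute at most $CD/\zeta_j\le C/(\zeta_j\sqrt k)$.

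Summing over the blocks gives at most
$$\frac{C\alpha^{-\varepsilon/2}}{\sqrt k}\sum_{j\ge1}j\,\alpha^{(1/2+\varepsilon)j}e^{Cj\sqrt L}=\frac{\alpha^{1/2+\varepsilon/2-o(1)}}{\sqrt k}=o(N^{-1/2})=o(\kappa).$$

Together with (13) and $W(f)\ge2-o(1)$, this proves, uniformly in $f$,
$$\frac{V(f)}{W(f)}\le(1+3\varepsilon+o(1))\,\frac12\sqrt{\frac{(1+2\varepsilon)L}{NJ}}.$$
Letting $\varepsilon\downarrow0$ and $J\uparrow\pi^2$ completes the proof of Theorem 4. ∎

#### The Gaussian comparison

Let $f$ be Gaussian and $k=1$. The flat–prior set is the Distance–To–Average set. It accepts $y$ exactly when $|y-\bar X_{-i}|\le|X_i-\bar X_{-i}|$ for some $i$, where $\bar X_{-i}$ is the mean of the other $n-1$ calibration points. Acceptance therefore implies
$$|y-\bar X|\le\frac{n+1}{n-1}\max_i|X_i-\bar X|.$$
The mean $\bar X$ is centred and independent of the deviations $X_i-\bar X$. By Jensen's inequality,
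$$2\,\mathbb E\max_i|X_i-\bar X|\le2\,\mathbb E\max_i|X_i|=W(f).$$
Hence $V(f)/W(f)\le2/(n-1)$. ∎
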